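\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{example}{\bf Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ph}{\hat{\mathcal{P}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IT}{\mathrm{IT}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tridiag}{tridiag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\meas}{meas}

\begin{document}
\title{\bf Limits of acceleration by inexact inner solves in block LU
preconditioning for double saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1cm}

\noindent\hrulefill\\
{\bf Abstract.}
Aslani, Najafi Kalyani and Khojasteh Salkuyeh report that an inexact solve with
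the last block of their block LU preconditioner lowers an iteration count from
353 to 2. We determine how much inner errors can help flexible GMRES in exact
arithmetic. Let the preconditioned matrix be symmetric positive definite with
condition number at most $\kappa$, where $\kappa\ge100$. Let the inner and outer
relative tolerances be $\eta\le1/2$ and $\eps\le10^{-2}$. With the most favourable
inner errors, the hardest such system takes, up to absolute constants,
\[
\min\Big\{\eta^{-1}\log\big(1+\eta\sqrt{\kappa}\,\log(1/\eps)\big),\ \
\eta^{-1}\log\kappa,\ \ \eta^{-2}\Big\}
\]
steps. The lower bound holds for every inner solver that meets the tolerance, even
one that knows the solution. For all values of the two parameters of the
preconditioner, it is realized by double saddle point problems in which the first
two pivots are exact. We also prove that two steps of the method, as described by
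its authors, leave a relative residual of at least $p^{-5/2}$ on their first test
problem ($p\times p$ grid, $p\ge64$), whatever the last inner solve returns. This
is larger than each two-step residual they report.

\noindent\hrulefill

\section{Introduction}
Mixed discretizations of problems with two nested constraints lead to the double
saddle point system
\begin{equation}\label{EQ1}
\K\mathbf{x}\equiv
\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}\mathbf{x}=\mathbf{b}.
\end{equation}
Here $A\in\R^{n\times n}$ is symmetric positive definite (SPD), and the rows of
$B\in\R^{m\times n}$ and of $C\in\R^{l\times m}$ are linearly independent. Many
preconditioners for \eqref{EQ1} are built from SPD approximations $\hat A$,
$\hat S$, $\hat Q$ of $A$, $S=BA^{-1}B^\top$ and $Q=CS^{-1}C^\top$. Song and Huang
\cite{SH} and Balani Bakrani et al.\ \cite{BBMH} bounded the eigenvalues produced
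by several such preconditioners. More recently, Aslani et al.\ \cite{ANS} proposed
\begin{equation}\label{pre}
\Ph=\begin{pmatrix}I&0&0\\-\frac1\beta B\hat A^{-1}&I&0\\
0&\frac1\alpha C\hat S^{-1}&I\end{pmatrix}
\begin{pmatrix}\hat A&B^\top&0\\0&\alpha\hat S&-C^\top\\
0&0&\frac1\alpha\hat Q\end{pmatrix},\qquad\alpha,\beta>0,
\end{equation}
and tested it in two ways. In the first, GMRES is used and all inner systems are
solved directly. In the second, flexible GMRES (FGMRES) \cite{Saad} is used and the
system with $\hat Q$ is solved to the tolerance $10^{-2}$. On three grids of their
first example, the first version takes $100$, $189$ and $353$ steps, while the
second is reported to take $2$ steps on each \cite[Tables 1 and 2]{ANS}. This
raises the question studied here: by how much can inner errors \emph{reduce} the
number of outer iterations?

The theory of inner--outer iterations mostly addresses the opposite question.
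Golub and Ye \cite{GY} and Notay \cite{Notay} bounded the delay that inner errors
cause in the conjugate gradient (CG) method. Simoncini and Szyld \cite{SS} gave
tolerances under which inexact Krylov methods retain their accuracy. For FGMRES,
G\"uttel and Nyman obtained a sharp upper bound on the residual when the inner
solver is applied to the coefficient matrix itself \cite{GN1}, and later an
Elman-type upper bound \cite{GN2}. The work closest to ours is that of Knyazev and
Lashuk \cite{KL}. They proved a lower bound for CG with specially chosen
\emph{unfavourable} variable preconditioners, and they observed in experiments that
variable preconditioning can also speed convergence up. In a related direction,
Stewart \cite{Stewart} found the smallest perturbation of a matrix that turns a
\emph{given} subspace into a Krylov subspace. These results do not limit the
possible gain. That requires a lower bound valid for all admissible errors at once,
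and we have not found such a bound in the literature.

In this paper we prove one and show that it has the right order. The main result
concerns SPD preconditioned matrices with condition number at most $\kappa$, an
inner tolerance $\eta$ and an outer tolerance $\eps$, where
\begin{equation}\label{range}
\kappa\ge100,\qquad0<\eta\le\tfrac12,\qquad0<\eps\le10^{-2}.
\end{equation}
With the best inner errors, the hardest system takes between $c\,\Phi$ and $4\Phi$
steps, where $c>0$ is an absolute constant and
\begin{equation}\label{Phi}
\Phi=\min\Big\{\frac{\log(1+X)}{\eta},\ \frac{\log\kappa}{\eta},\
\frac1{\eta^2}\Big\},\qquad X=\eta\sqrt\kappa\,\log\frac1\eps
\end{equation}
(Theorems \ref{lower} and \ref{law}). With exact inner solves the worst-case count
has order $\sqrt\kappa\log(1/\eps)=X/\eta$. Hence, in the worst case, inner errors
gain at most a constant factor until this count reaches $1/\eta$. Past that point
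they can make the growth in $\kappa$ logarithmic, and they can do no better until
the count reaches order $\eta^{-2}$. The favourable errors depend on the data. They
show that the lower bound is sharp and are not offered as an algorithm. By a
separate argument (Theorem \ref{two}), we show that the two-step results of
\cite{ANS} cannot come from the method described there, run in exact arithmetic.

Section \ref{Sec2} describes the flexible iteration and connects it with
\eqref{pre}. The lower bound is proved in Section \ref{Sec3}, and errors that
attain it are constructed in Section \ref{Sec4}. Section \ref{Sec5} examines the
experiment of \cite{ANS}, and Section \ref{Sec6} lists some open questions.

All data are real, arithmetic is exact and logarithms are natural. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $(x;y;z)$ for a stacked column
vector, $\mathbf e_j$ for the $j$th coordinate vector and $\one$ for a vector of
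ones. Lebesgue measure is denoted by $\meas$.

\section{The flexible iteration and the block LU preconditioner}\label{Sec2}
Let $M$ be a nonsingular matrix and $b\ne0$. An \emph{$\eta$-run} for $(M,b)$
starts from $v_1=b/\|b\|$. At step $j$ it takes any vector $d_j$ with
$\|d_j\|\le\eta$, sets $u_j=v_j+d_j$, and orthonormalizes $Mu_j$ against
$v_1,\dots,v_j$:
\begin{equation}\label{arnoldi}
Mu_j=\sum_{i=1}^{j+1}h_{ij}v_i,\qquad h_{j+1,j}\ge0 .
\end{equation}
Put $V_j=(v_1,\dots,v_j)$ and $U_j=(u_1,\dots,u_j)$. The residual $r_j$ is the
shortest vector in $b+\range(MU_j)$. If $h_{j+1,j}=0$, the run stops and we set
$r_i=r_j$ for $i>j$. This is FGMRES with $M$ as the right preconditioned matrix and
$-d_j$ as the residual of the $j$th inner solve. Nothing is assumed about how
$d_j$ is chosen. Define
\begin{align*}
\IT_\eta(M,b,\eps)&=\min\{k:\ \text{some $\eta$-run has }\|r_k\|\le\eps\|b\|\},\\
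N(\kappa,\eta,\eps)&=\sup\{\IT_\eta(M,b,\eps):\ M\text{ is SPD of any order},\
\|M\|\|M^{-1}\|\le\kappa,\ b\ne0\}.
\end{align*}

In the flexible implementation of \cite{ANS}, the factors in \eqref{pre} are
inverted by block substitution, and only the system with $\hat Q$ is solved
inexactly. The next proposition shows that the examples constructed below all occur
in that implementation.

\begin{proposition}\label{embed}
Suppose that $\alpha,\beta>0$, $\hat A=A$, $\alpha\hat S=S$ and
$\mathbf b=(0;0;b)$. Apply FGMRES to \eqref{EQ1} with a zero initial guess and the
preconditioner \eqref{pre}. Let the systems with $\hat Q$ be solved with relative
residual at most $\eta$, and the other inner systems exactly. Then the possible
outer residuals are precisely the vectors $(0;0;r_j)$ given by the $\eta$-runs for
$(M,b)$, where $M=\alpha Q\hat Q^{-1}$. Every SPD matrix $M$, and more generally
every product of two SPD matrices, arises in this way.
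\end{proposition}
\begin{proof}
Let the input of the preconditioner be $(0;0;v)$ with $\|v\|=1$. Forward
substitution leaves it unchanged. Back substitution gives $z=(z_1;z_2;z_3)$ with
\[
\hat Qz_3=\alpha(v+d),\qquad Sz_2=C^\top z_3,\qquad Az_1=-B^\top z_2,
\]
and the tolerance says exactly that $\|d\|\le\eta$. Hence
$\K z=(0;0;Qz_3)=(0;0;M(v+d))$, and the first claim follows by induction. If
$M=M_1M_2^{-1}$ with $M_1,M_2$ SPD, take $A=B=I$, $C=M_1^{1/2}$ and
$\hat Q=\alpha M_2$.
\end{proof}

\section{A lower bound for all inner errors}\label{Sec3}
The residual of an $\eta$-run is not a polynomial in $M$ of low degree applied to
$b$, so the classical Chebyshev argument is not available. We shall show that the
Hessenberg matrix of a short successful run still defines a polynomial that is
small on most of the spectrum, in logarithmic measure. We first bound the degree of
such a polynomial. The idea of sliding the interpolation nodes is borrowed from
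proofs of the Remez inequality; see \cite{Bojanov}. Throughout this section,
$L=\log\kappa$.

\begin{proposition}\label{poly}
Suppose that \eqref{range} holds, $1\le\mu\le L/4$ and $k\ge1$. Let $q$ be a
polynomial of degree at most $k$ with $q(0)=1$. If
\begin{equation}\label{small}
|q(\e^t)|\le3\eps\,(1+t/\mu)
\end{equation}
for all $t\in[0,L]$ outside a set of measure at most $2\mu$, then
$k\ge\frac1{11}\sqrt\kappa\,\e^{-\mu}\log(1/\eps)$.
\end{proposition}
\begin{proof}
Let $\Omega\subset[0,L]$ be the compact set on which \eqref{small} holds. Put
\[
\Gamma=\e^{L-2\mu}\ge10,\qquad\theta=\frac{k}{\sqrt{\Gamma-1}},\qquad
x_i=1+(\Gamma-1)\sin^2\frac{i\pi}{2k}\quad(0\le i\le k).
\]
The $x_i$ are the Chebyshev extreme points of $[1,\Gamma]$. The function
$t\mapsto\meas(\Omega\cap[0,t])$ maps $\Omega$ onto $[0,\meas\Omega]$, and
$\meas\Omega\ge\log\Gamma$. We can therefore choose $t_i\in\Omega$ with
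$\meas(\Omega\cap[0,t_i])=\log x_i$. Then
\[
t_j-t_i\ge\log(x_j/x_i)\quad(j>i),\qquad t_i\le\log x_i+2\mu .
\]
The first inequality gives $|1-\e^{t_i-t_j}|\ge|1-x_i/x_j|$ for all $i\ne j$. The
second gives $1+t_i/\mu\le3+\log x_i$. Lagrange interpolation of $q$ at the nodes
$\e^{t_i}$, evaluated at $0$, now yields
\begin{equation}\label{lagr}
1\le3\eps\sum_{i=0}^k\omega_i(3+\log x_i),\qquad
\omega_i=\prod_{j\ne i}|1-x_i/x_j|^{-1}.
\end{equation}
Interpolating the Chebyshev polynomial of $[1,\Gamma]$ at the nodes $x_i$ shows that
\[
\sum_{i=0}^k\omega_i=\cosh\Big(2k\operatorname{arsinh}\frac1{\sqrt{\Gamma-1}}\Big)
\le\e^{2\theta}.
\]
The numbers $\prod_{j\ne i}|x_j-x_i|^{-1}$ are proportional to
$\frac12,1,\dots,1,\frac12$ (see \cite{BT}), so $\omega_i\le2\omega_0/x_i$. Moreover,
$x_i\ge1+(i/\theta)^2$ and $\log x\le\frac32x^{1/4}$. Consequently,
\[
\sum_{i=1}^k\omega_i\log x_i\le3\omega_0\sum_{i=1}^kx_i^{-3/4}
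\le3\omega_0\theta\int_0^\infty\frac{dy}{(1+y^2)^{3/4}}\le9\theta\e^{2\theta}.
\]
By \eqref{lagr}, $1\le9\eps(1+3\theta)\e^{2\theta}\le\sqrt\eps\,\e^{5\theta}$. Thus
$\theta\ge\frac1{10}\log(1/\eps)$, and the claim follows from
$\Gamma-1\ge0.9\,\kappa\,\e^{-2\mu}$.
\end{proof}

We need one result from harmonic analysis. Let
$\varphi(u)=\operatorname{sgn}(u)/(\e^{|u|}-1)$ and
\[
(\HH f)(t)=\mathrm{p.v.}\int_\R\varphi(s-t)f(s)\,ds .
\]
The kernel $\varphi$ is odd, $|\varphi(u)|\le1/|u|$ and $|\varphi'(u)|\le1/u^2$. The
Calder\'on--Zygmund theorem for Hilbert space valued functions
(\cite{BCP}, \cite[Chapter II, \S\S2, 3 and 5]{Stein}) therefore gives an absolute
constant $C_0\ge1$ such that
\begin{equation}\label{CZ}
\|\HH f\|_{L^2}\le C_0\|f\|_{L^2},\qquad
\meas\{t:|\HH f(t)|>a\}\le\frac{C_0}a\|f\|_{L^1}\quad(a>0).
\end{equation}
Here $f\in L^1\cap L^2$ takes values in a Euclidean space with norm $|\cdot|$, and
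$C_0$ does not depend on the dimension of that space. For matrix values, $|\cdot|$
is the Frobenius norm.

The functional $\psi_t$ in the next proof is modelled on the generalized
eigenfunctions of stationary scattering theory. There they are used to show that
trace class perturbations preserve the absolutely continuous spectrum; see
\cite[Chapter X]{Kato} for that theorem and its background.

\begin{theorem}\label{lower}
Suppose that \eqref{range} holds, and let $\Phi$ and $X$ be given by \eqref{Phi}. Put
\[
Y=\min\{L,\log(1+X)\},\qquad\mu=\max\{1,Y/4\},\qquad l=\lceil L/\eta\rceil,
\]
and define
\[
M=\diag\big(\kappa^{(i-1)/l}\big)_{i=1}^l,\qquad
b=\Big(\frac1{\mu+iL/l}\Big)_{i=1}^l .
\]
Then every $\eta$-run for $(M,b)$ with $\|r_k\|\le\eps\|b\|$ has $k\ge c\,\Phi$, where
$c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
We may assume that the run does not stop before step $k$, since otherwise $k$ can
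be decreased. Note that $1\le\mu\le L/4$. With $c_1=1/(10^4C_0)$, we claim that
\begin{equation}\label{three}
k\ge\min\Big\{\frac{c_1\mu}{\eta},\ \frac{c_1\mu^2}{\eta^2L^2},\
\frac1{11}\sqrt\kappa\,\e^{-\mu}\log\frac1\eps\Big\}.
\end{equation}
To prove this, it suffices to assume
\begin{equation}\label{short}
k\eta\le c_1\mu,\qquad k\eta^2L^2\le c_1\mu^2,
\end{equation}
and to find a polynomial that satisfies the hypotheses of Proposition \ref{poly}.

\medskip\noindent$(i)$ \emph{Passage to functions.}
Divide $(0,L)$ into $l$ equal cells, whose length is at most $\eta$. Identify
$\R^l$ isometrically with the functions in $L^2(0,L)$ that are constant on each
cell. Then $M$ is multiplication by $\e^{t_*}$, where $t_*$ is the left endpoint of
the cell containing $t$. Let
\[
w(t)=\frac{\sqrt\mu}{\mu+t}.
\]
After multiplying $b$ by a positive constant, we may assume that on each cell $b$
equals the value of $w$ at the right endpoint. Writing $r=r_k$, we then have
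\[
\tfrac23w\le b\le w,\qquad\frac{\sqrt\mu}{2L}\le w\le\frac1{\sqrt\mu},\qquad
\|b\|_{L^2}\le1,\qquad\|r\|_{L^2}\le\eps .
\]
Define $g_j(t)=\e^{t_*-t}u_j(t)-v_j(t)$. Since $1-\eta\le\e^{t_*-t}\le1$,
\begin{equation}\label{Mu}
(Mu_j)(t)=\e^t\big(v_j(t)+g_j(t)\big),\qquad\|g_j\|_{L^2}\le2\eta .
\end{equation}
Form the $\R^k$-valued functions $v=(v_1;\dots;v_k)$ and $g=(g_1;\dots;g_k)$. By
\eqref{short} and $\mu\le L/4$,
\[
\|v\|_{L^2}=\sqrt k,\qquad\|g\|_{L^2}\le2\eta\sqrt k\le\tfrac14 .
\]
All functions are extended by zero outside $(0,L)$. They are bounded and smooth in
each cell, so the principal values below exist whenever $t$ is interior to a cell.
We consider only such $t$.

\medskip\noindent$(ii)$ \emph{The polynomial.}
Introduce
\begin{align*}
(\HH_-f)(t)&=\mathrm{p.v.}\int_0^L\frac{\e^t}{\e^s-\e^t}f(s)\,ds
=(\HH f)(t)-\int_0^tf,\\
(\HH_+f)(t)&=\mathrm{p.v.}\int_0^L\frac{\e^s}{\e^s-\e^t}f(s)\,ds
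=(\HH f)(t)+\int_t^Lf,
\end{align*}
and the $k\times k$ matrix $G(t)=\HH_+(vg^\top)(t)$. Whenever $I+G(t)$ is
nonsingular, define a linear functional on step functions by
\[
\psi_t(f)=f(t)-g(t)^\top\big(I+G(t)\big)^{-1}\HH_-(fv)(t).
\]
From \eqref{Mu}, $\HH_+f=\HH_-f+\int_0^Lf$ and $\int_0^Lv_jv=\mathbf e_j$, we obtain
\[
\HH_-\big((Mu_j)v\big)(t)=\e^t\,\HH_+\big((v_j+g_j)v\big)(t)
=\e^t\Big(\HH_-(v_jv)(t)+\big(I+G(t)\big)\mathbf e_j\Big).
\]
When this is substituted into the definition of $\psi_t$, the two terms
$\e^tg_j(t)$ cancel, and we are left with
\[
\psi_t(Mu_j)=\e^t\,\psi_t(v_j),\qquad1\le j\le k .
\]
Apply $\psi_t$ to \eqref{arnoldi}. By induction,
$\psi_t(v_j)=q_{j-1}(\e^t)\psi_t(b)$ for $1\le j\le k$, where $q_{j-1}$ is a
polynomial of degree $j-1$ whose coefficients do not depend on $t$. Since
$r=b-\sum_jy_jMu_j$ for some scalars $y_j$, it follows that
\begin{equation}\label{key}
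\psi_t(r)=q(\e^t)\,\psi_t(b),\qquad q(x)=1-x\sum_{j=1}^ky_jq_{j-1}(x).
\end{equation}
Clearly $q(0)=1$ and $\deg q\le k$.

\medskip\noindent$(iii)$ \emph{The exceptional set.}
Put $f=(b/w)v$, so that $\|f\|_{L^2}\le\sqrt k$. Then
\[
\frac{\HH(bv)(t)}{w(t)}=(\HH f)(t)
+\int_0^L\varphi(s-t)\Big(\frac{w(s)}{w(t)}-1\Big)f(s)\,ds .
\]
We have $|w(s)/w(t)-1|=|s-t|/(\mu+s)\le|s-t|$ and
$\int_\R|u\varphi(u)|\,du=\pi^2/3<4$. Thus \eqref{CZ} and Young's inequality give
$\|\HH(bv)/w\|_{L^2(0,L)}\le(C_0+4)\sqrt k$. By the Cauchy--Schwarz inequality,
\[
\|vg^\top\|_{L^1}\le2k\eta,\qquad
\big\||g|\,|\HH(bv)|/w\big\|_{L^1(0,L)}\le2(C_0+4)k\eta,\qquad
\|rv\|_{L^1}\le\eps\sqrt k .
\]
Each of the following inequalities therefore holds on $(0,L)$ outside a set whose
measure is at most the number on its right. For (a) and (f) this follows from
\eqref{CZ}, and for the others from Markov's inequality.
\[
\renewcommand{\arraystretch}{1.25}
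\begin{array}{cl@{\qquad\qquad}l}
\text{(a)}&|\HH(vg^\top)|\le1/4&8C_0k\eta\\
\text{(b)}&|g|\le w/16&4096\,k\eta^2L^2/\mu\\
\text{(c)}&|g|\,|\HH(bv)|\le w/16&32(C_0+4)k\eta\\
\text{(d)}&|r|\le\eps/\sqrt\mu&\mu\\
\text{(e)}&|g|\le4\eta\sqrt{k/\mu}&\mu/4\\
\text{(f)}&|\HH(rv)|\le4C_0\eps\sqrt k/\mu&\mu/4
\end{array}
\]
By \eqref{short}, the first three measures add up to at most
$(40C_0+4224)c_1\mu\le\mu/2$. Hence all six inequalities hold outside a set of
measure at most $2\mu$. Fix a point $t$ at which they hold.

The $v_j$ are orthonormal, so Bessel's inequality gives
\[
\Big|\int_t^Lvg^\top\Big|\le\|g\|_{L^2}\le\frac14,\qquad
\Big|\int_0^tbv\Big|\le1,\qquad\Big|\int_0^trv\Big|\le\eps .
\]
Together with (a), the first bound shows that $|G(t)|\le1/2$. Thus $\psi_t$ is
defined and $\|(I+G(t))^{-1}\|\le2$. From (b) and (c),
\[
|\psi_t(b)|\ge\frac23w(t)-2\Big(\frac{w(t)}{16}+\frac{w(t)}{16}\Big)=\frac5{12}w(t).
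\]
From (e), (f) and \eqref{short},
$|g(t)||\HH(rv)(t)|\le16C_0c_1\eps/\sqrt\mu\le\eps/(16\sqrt\mu)$. From (b),
$|g(t)|\le1/(16\sqrt\mu)$. Combining these with (d), we find
\[
|\psi_t(r)|\le\frac\eps{\sqrt\mu}
+2\Big(\frac\eps{16\sqrt\mu}+\frac\eps{16\sqrt\mu}\Big)=\frac{5\eps}{4\sqrt\mu}.
\]
Now \eqref{key} gives $|q(\e^t)|\le3\eps/(\sqrt\mu\,w(t))$, which is \eqref{small}.
Proposition \ref{poly} applies, and \eqref{three} is proved.

\medskip\noindent$(iv)$ \emph{Comparison with $\Phi$.}
We have $\Phi=\min\{Y/\eta,\eta^{-2}\}$, so $\mu/\eta\ge\Phi/4$. This handles the
first term of \eqref{three}. For the second term there are two cases. If
$Y\ge L/4$, then $\mu\ge L/16$ and $\mu^2/(\eta L)^2\ge\Phi/256$. If $Y<L/4$, then
$\eta\sqrt\kappa\le X<\kappa^{1/4}$, so $\eta L^2\le L^2\e^{-L/4}<9$ and
$\mu^2/(\eta L)^2\ge\mu/(9\eta)\ge\Phi/36$. For the third term, the inequalities
$\e^\mu\le\e(1+X)^{1/4}$ and $\log(1+X)\le X/\sqrt{1+X}$ give
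\[
\sqrt\kappa\,\e^{-\mu}\log\frac1\eps=\frac{X\e^{-\mu}}\eta
\ge\frac{\log(1+X)}{\e\,\eta}\ge\frac\Phi\e .
\]
The theorem follows with $c=c_1/256$.
\end{proof}

The system in Theorem \ref{lower} is fixed before the errors are chosen. By
Proposition \ref{embed}, it gives for every $\alpha,\beta>0$ a problem \eqref{EQ1}
with diagonal blocks, and a preconditioner \eqref{pre} for which $\hat Q^{-1}Q$ has
condition number at most $\kappa$. On this problem, no solver for $\hat Q$ that
meets the tolerance $\eta$ brings FGMRES below $c\,\Phi$ steps.

\section{Inner errors that attain the lower bound}\label{Sec4}
Two constructions are needed. One rounds the eigenvalues, as in the proof of the
Weyl--von Neumann theorem \cite[Chapter X]{Kato}, and appears in the proof of
Theorem \ref{law}. The other repeats a single error vector and requires no symmetry.

\begin{proposition}\label{fixed}
Suppose that $M$ is nonsingular, $b\ne0$ and $0<\eta<1$. Then
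$\IT_\eta(M,b,0)\le\lfloor\eta^{-2}\rfloor+1$.
\end{proposition}
\begin{proof}
Let $k=\lfloor\eta^{-2}\rfloor+1$ and choose $\rho$ with $k^{-1/2}<\rho<\eta$. Then
$\rho\sqrt{k-1}<1$. For each $d$ with $\|d\|\le\rho$, consider the run with $d_j=d$
for all $j$. For $j\le k-1$, the matrix $U_j=V_j+d\one^\top$ has full column rank.
If one of these runs stops at a step $j\le k-1$, then $\range(MU_j)=\range(V_j)$
contains $b$, and we are done.

Otherwise $v_1(d),\dots,v_k(d)$ are defined and continuous on the ball
$\|d\|\le\rho$. Let $a$ be a multiple of $M^{-1}b$ with $\|a\|=\rho-k^{-1/2}$. As
the $v_j(d)$ are orthonormal, the map
\[
d\mapsto a-\frac1k\sum_{j=1}^kv_j(d)
\]
sends the ball into itself. By Brouwer's theorem it has a fixed point. For the
corresponding run, $\sum_ju_j=\sum_jv_j+kd=ka$. Hence $b\in\range(MU_k)$.
\end{proof}

\begin{theorem}\label{law}
Suppose that \eqref{range} holds. Then $c\,\Phi\le N(\kappa,\eta,\eps)\le4\Phi$,
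where $c$ is the constant of Theorem \ref{lower}.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{lower}. Denote the three terms in \eqref{Phi} by
$\Phi_1,\Phi_2,\Phi_3$. Under \eqref{range} each of them is at least $4$, so it is
enough to prove $N\le3.5\,\Phi_i+2$ for $i=1,2,3$. For $i=3$ this follows from
Proposition \ref{fixed}.

Scale $M$ so that its spectrum lies in $[1,\kappa]$, and let $1\le\Gamma\le\kappa$.
Define $\tilde M$ by keeping the eigenvectors of $M$ and rounding each eigenvalue
above $\Gamma$ up to the nearest number $\tau_i=\Gamma(1+\eta)^i$. Since
$\log(1+\eta)\ge0.8\eta$, only the indices
\[
1\le i\le\nu=\big\lceil1.25\,\eta^{-1}\log(\kappa/\Gamma)\big\rceil
\]
can occur. We have $\|M^{-1}\tilde M-I\|\le\eta$, and the $\eta$-run with
$d_j=(M^{-1}\tilde M-I)v_j$ is GMRES for $(\tilde M,b)$. The polynomial
$\prod_{i=1}^\nu(1-x/\tau_i)$ vanishes at the rounded eigenvalues and has modulus at
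most $1$ on $[1,\Gamma]$.

For $\Gamma=1$, multiplying this polynomial by $1-x$ shows that GMRES terminates
within $\nu+1\le1.25\,\Phi_2+2$ steps. This settles $i=2$. It also settles $i=1$ if
$1+X\ge\sqrt\kappa$, because then $\Phi_2\le2\Phi_1$.

If $1+X<\sqrt\kappa$, take $\sqrt\Gamma=\sqrt\kappa/(1+X)$, so that
$\nu\le2.5\,\Phi_1+1$. Multiply the polynomial by the Chebyshev polynomial of
$[1,\Gamma]$ of degree $j=\lceil\sqrt\Gamma\log(1/\eps)\rceil$, normalized to equal
$1$ at the origin. The product has modulus at most
$2\e^{-2j/\sqrt\Gamma}\le2\eps^2\le\eps$ on the spectrum of $\tilde M$. Finally,
$j\le X/(\eta(1+X))+1\le\Phi_1+1$, so $\nu+j\le3.5\,\Phi_1+2$.
\end{proof}

The constant $c$ is small and we have not tried to optimize it. When the condition
number is unrestricted, the count for exact termination can be found to within one
step. If in addition $Q$ and $\hat Q$ need not commute, the same count is needed for
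any fixed reduction of the residual.

\begin{proposition}\label{threshold}
Suppose that $k\ge1$ and $k\eta^2<1$.

\noindent{\it Case I:} There are an SPD matrix $M$ and a vector $b$ for which every
$\eta$-run has $r_k\ne0$.

\noindent{\it Case II:} For every $\eps<1$ there are a product $M$ of two SPD
matrices and a vector $b$ for which every $\eta$-run has $\|r_k\|>\eps\|b\|$.
\end{proposition}
\begin{proof}
Choose $\gamma$ and $s>0$ with $\eta\sqrt k<\gamma<\sqrt{1-s^2}$. We work in
$\R^{k+1}$ with a small parameter $\delta>0$. In Case I, take
$M=\diag(\delta,\delta^2,\dots,\delta^{k+1})$ and $b=(1;s;\dots;s^k)$. In Case II,
take $b=\mathbf e_1$ and
\[
M\mathbf e_i=i\,\mathbf e_i+\delta^{i-k-1}\mathbf e_{i+1}\quad(i\le k),\qquad
M\mathbf e_{k+1}=(k+1)\mathbf e_{k+1}.
\]
This matrix equals $ZDZ^{-1}=(ZDZ^\top)(ZZ^\top)^{-1}$ with $D=\diag(1,\dots,k+1)$
and a real $Z$, so it is a product of two SPD matrices.

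We show by induction on $j\le k$ that, for small $\delta$ and every $\eta$-run, $V_j$
exists and its top $j\times j$ block has smallest singular value at least $\gamma$.
This is true for $j=1$. If it is true for $j$, the top block of $U_j$ has smallest
singular value at least $\gamma-\eta\sqrt k$, and $\|U_j\|\le2$. Therefore
$\range(U_j)$ has a basis $\mathbf e_i+a_i$, $1\le i\le j$, in which the first $j$
entries of $a_i$ vanish and $\|a_i\|\le2/(\gamma-\eta\sqrt k)$. Uniformly over all
runs,
\[
\delta^{-i}M(\mathbf e_i+a_i)=\mathbf e_i+O(\delta)\ \text{ in Case I},\qquad
\delta^{k+1-i}M(\mathbf e_i+a_i)=\mathbf e_{i+1}+O(\delta)\ \text{ in Case II}.
\]
As $\delta\to0$, the space $\range(MU_j)$ thus tends uniformly to
$\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_j\}$ in Case I, and to
$\operatorname{span}\{\mathbf e_2,\dots,\mathbf e_{j+1}\}$ in Case II. Neither limit
contains $b$. For small $\delta$ the run therefore continues, and
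$\range(V_{j+1})=\range(MU_j)+\R b$ tends to the sum of the limit space and $\R b$.
For any orthonormal basis of this sum, the top block of order $j+1$ has smallest
singular value at least $\sqrt{1-s^2}>\gamma$. This completes the induction.

For $j=k$, the limits above show that $\|r_k\|$ tends uniformly to $s^k$ in Case I,
and to $1=\|b\|$ in Case II.
\end{proof}

In both cases, Propositions \ref{fixed} and \ref{threshold} place the largest value
of $\IT_\eta$ between $\lceil\eta^{-2}\rceil$ and $\lfloor\eta^{-2}\rfloor+1$ for
$0<\eta<1$. These two numbers agree unless $\eta^{-2}$ is an integer.

\section{The numerical experiment revisited}\label{Sec5}
Theorem \ref{law} describes the hardest systems, and a particular system may be
easier. We therefore treat the experiment mentioned in the introduction directly.
No new computations are reported here.

\begin{example}[{\cite[Example 1]{ANS}}]\label{EX1}\rm
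Let $h=1/(p+1)$, and consider the $p\times p$ matrices
\[
T=h^{-2}\tridiag(-1,2,-1),\quad F=h^{-1}\tridiag(0,1,-1),\quad
E=\diag(1,p+1,\dots,p^2-p+1).
\]
With $A_0=I\otimes T+T\otimes I$ and $B_1=I\otimes F$, the blocks of \eqref{EQ1} are
\[
A=\diag(A_0,A_0),\qquad B=(B_1\ \ F\otimes I),\qquad C=E\otimes F .
\]
The right-hand side is $\mathbf b=\K\one$, and the initial guess is zero. The
preconditioner \eqref{pre} is applied on the right, with $\beta=1$,
$\hat A=\diag(A)=4h^{-2}I$ and $\hat S=\diag(B\hat A^{-1}B^\top)$. The systems with
$\hat A$ and $\hat S$ are solved exactly.
\end{example}

\begin{theorem}\label{two}
Suppose that $p\ge64$ and $\alpha\ge1$ in Example \ref{EX1}. Whatever vectors the
solver for $\hat Q$ returns, the second FGMRES iterate satisfies
\[
\frac{\|\mathbf b-\K\mathbf x^{(2)}\|}{\|\mathbf b\|}\ge p^{-5/2}.
\]
\end{theorem}
\begin{proof}
Write vectors as $z=(z_1;z_1';z_2;z_3)$, where $(z_1;z_1')$ is the first block.
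Regard each of the four parts as a function on the grid $\{1,\dots,p\}^2$. Put
\[
J=I-\tfrac{h^2}4A_0,\qquad W=\alpha\hat S-B\hat A^{-1}B^\top,\qquad\mathcal R=\Ph-\K .
\]
Then $(\mathcal Rz)_1=4h^{-2}Jz_1$ and $(\mathcal Rz)_2=Wz_2$. The matrices $W$, $J$
and $B_1^\top$ couple each node only to itself and its four neighbours. At the
nodes $(i,j)$ with $2\le i,j\le p-1$ their stencils are constant, with sums
$\alpha$, $1$ and $0$, respectively. Let $\Pi$ be the restriction to the $(p-6)^2$
nodes with $4\le i,j\le p-3$. Constant stencils commute, so
$\Pi WJB_1^\top=\Pi JB_1^\top W$. The parts $\mathbf b_1$ and $\mathbf b_2$ vanish at
all nodes with $2\le i,j\le p-1$, so
$\Pi W\mathbf b_1=\Pi WJ\mathbf b_1=\Pi JB_1^\top\mathbf b_2=0$. Define
\[
\Lambda z=\Pi\,(Wz_1+JB_1^\top z_2).
\]
Then $\Lambda\mathbf b=0$, and the stencil sums give
$\Lambda\Ph\one=\Lambda\mathcal R\one=4\alpha h^{-2}\Pi\one$.

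Let $z^{(j)}$ be the output of the preconditioner for the Arnoldi vector $v^{(j)}$.
Whatever its last block is, the first two block rows of $\Ph z^{(j)}=v^{(j)}$ hold
exactly. In particular, $\Lambda\Ph z^{(j)}=\Lambda v^{(j)}$. For
$v^{(1)}=\mathbf b/\|\mathbf b\|$ we get $\Lambda\Ph z^{(1)}=0$ and
\[
\Lambda\mathcal Rz^{(1)}
=\Pi\Big(WJ\big(v_1^{(1)}-B_1^\top z_2^{(1)}\big)+JB_1^\top Wz_2^{(1)}\Big)=0 .
\]
Thus $\Lambda\K z^{(1)}=0$. The vector $v^{(2)}$, if it exists, is a combination of
$\mathbf b$ and $\K z^{(1)}$, so $\Lambda\Ph z^{(2)}=\Lambda v^{(2)}=0$. Hence
$\Lambda\Ph\mathbf x^{(2)}=0$, and the error $y=\one-\mathbf x^{(2)}$ satisfies
\begin{equation}\label{invariant}
\|\Lambda\Ph y\|=4\alpha h^{-2}(p-6).
\end{equation}

We now bound the left side by the residual $r=\K y$. Diagonal dominance gives
$0\preceq B\hat A^{-1}B^\top\preceq2\hat S\preceq2I$, and so $\|W\|\le\alpha$ for
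$\alpha\ge1$. We also have
\[
\|J\|\le1,\qquad\|B_1\|\le2/h,\qquad\|C^{-1}\|=\|F^{-1}\|\le hp<1,\qquad
A_0\succeq8I,\qquad A_0\succeq B_1^\top B_1 .
\]
From $y_2=C^{-1}r_3$ and $y_1=A_0^{-1}(r_1-B_1^\top y_2)$ we obtain $\|y_2\|\le\|r\|$
and $\|y_1\|\le\|r_1\|/8+\|r_3\|/\sqrt8\le\frac38\|r\|$. Since
$(\Ph y)_1=4h^{-2}y_1+B_1^\top y_2$ and $(\Ph y)_2=r_2+Wy_2$,
\[
\|\Lambda\Ph y\|\le\Big(\frac{3\alpha}{2h^2}+\frac{2\alpha}h
+\frac{2(1+\alpha)}h\Big)\|r\|\le\frac{2\alpha}{h^2}\|r\|,
\]
where we used $h\le1/12$. By \eqref{invariant}, $\|r\|\ge2(p-6)\ge p$.

It remains to bound $\mathbf b$. Direct calculation gives
$\|C\one\|^2=\|C^\top\one\|^2\le h^{-2}p^5/3$, $\|A\one\|^2=h^{-4}(8p+16)$ and
$\|B\one\|+\|B^\top\one\|\le4h^{-1}\sqrt p$. Therefore
\[
\|\mathbf b\|\le\sqrt{2/3}\,(p+1)p^{5/2}+(p+1)^2\sqrt{8p+16}+4(p+1)\sqrt p .
\]
The right side divided by $p^{7/2}$ decreases with $p$ and is less than $0.9$ at
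$p=64$. Thus $\|\mathbf b\|\le p^{7/2}$, and the theorem follows.
\end{proof}

\begin{table}[!ht]
\centering
\caption{Relative residual after two steps for Example \ref{EX1}: the bound of
Theorem \ref{two}, rounded down, and the largest value in \cite[Table 2]{ANS} over
$\alpha\in\{1.5,5,10\}$.}\label{tab}
\smallskip\small
\begin{tabular}{lllllll}
\toprule
$p$&64&128&256&512&1024&2048\\
\midrule
Bound&$3.0\cdot10^{-5}$&$5.3\cdot10^{-6}$&$9.5\cdot10^{-7}$&$1.6\cdot10^{-7}$
&$2.9\cdot10^{-8}$&$5.2\cdot10^{-9}$\\
Reported&$4.9\cdot10^{-14}$&$1.5\cdot10^{-13}$&$4.3\cdot10^{-13}$
&$1.2\cdot10^{-12}$&$3.4\cdot10^{-12}$&$1.0\cdot10^{-11}$\\
\bottomrule
\end{tabular}
\end{table}

As Table \ref{tab} shows, every reported two-step residual lies below the bound.
Inexactness of the solve with $\hat Q$ therefore cannot account for them. Two steps
would be expected if $A$ itself had been used in place of $\hat A$ in \eqref{pre}.
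Indeed, $C$ is square in this example and $C\hat S^{-1}C^\top$ is tridiagonal, so
the choice $\hat Q=\tridiag(C\hat S^{-1}C^\top)$ of \cite{ANS} discards nothing. For
$\hat A=A$ and $\beta=1$, the matrix $I-\K\Ph^{-1}$ then maps $(z_1;z_2;z_3)$ to
$(0;(\alpha\hat S-S)C^{-1}z_3;0)$, and its square is zero. We have not seen the code
used in \cite{ANS}, so this is only a possible explanation.

\section{Conclusions and open questions}\label{Sec6}
For SPD preconditioned matrices and parameters in the range \eqref{range}, we have
found the worst-case FGMRES iteration count under the most favourable inner errors,
up to absolute constants. The lower bound is realized by the block LU
preconditioner \eqref{pre} for every $\alpha$ and $\beta$. On the first test problem
of \cite{ANS}, with the diagonal approximations specified there, no solver for the
last block gives the reported two-step residuals. The following questions remain.
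\begin{itemize}
\item What is the sharp constant in the regime where $N$ has order
$\eta^{-1}\log\kappa$?
\item How much of the gain in Theorem \ref{law} can be obtained by an inner solver
that sees only $\hat Q$ and the vectors already computed by FGMRES?
\item Proposition \ref{embed} takes the first two pivots to be exact. How far can
errors confined to the last block compensate for poor approximations $\hat A$ and
$\hat S$ over more than two steps?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ANS} H. Aslani, M. Najafi Kalyani, D. Khojasteh Salkuyeh, A parameterized
block LU preconditioning for double saddle point problems, arXiv:2609.12615, 2026.
\bibitem{BBMH} F. Balani Bakrani, L. Bergamaschi, \'A. Mart\'inez, M. Hajarian, Some
preconditioning techniques for a class of double saddle point problems,
arXiv:2307.00525, 2023.
\bibitem{BCP} A. Benedek, A.P. Calder\'on, R. Panzone, Convolution operators on
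Banach space valued functions, Proc. Natl. Acad. Sci. USA 48 (1962) 356--365.
\bibitem{BT} J.-P. Berrut, L.N. Trefethen, Barycentric Lagrange interpolation, SIAM
Rev. 46 (2004) 501--517.
\bibitem{Bojanov} B. Bojanov, Elementary proof of the Remez inequality, Amer. Math.
Monthly 100 (1993) 483--485.
\bibitem{GY} G.H. Golub, Q. Ye, Inexact preconditioned conjugate gradient method with
inner-outer iteration, SIAM J. Sci. Comput. 21 (1999) 1305--1320.
\bibitem{GN1} S. G\"uttel, L. Nyman, Flexible GMRES converges in two phases,
arXiv:2604.27971, 2026.
\bibitem{GN2} S. G\"uttel, L. Nyman, An Elman-type bound for flexible GMRES,
arXiv:2612.06045, 2026.
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer,
Berlin, 1976.
\bibitem{KL} A.V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods
with variable preconditioning, SIAM J. Matrix Anal. Appl. 29 (2007) 1267--1280.
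\bibitem{Notay} Y. Notay, Flexible conjugate gradients, SIAM J. Sci. Comput. 22
(2000) 1444--1460.
\bibitem{Saad} Y. Saad, A flexible inner-outer preconditioned GMRES algorithm, SIAM
J. Sci. Comput. 14 (1993) 461--469.
\bibitem{SS} V. Simoncini, D.B. Szyld, Theory of inexact Krylov subspace methods and
applications to scientific computing, SIAM J. Sci. Comput. 25 (2003) 454--477.
\bibitem{SH} S.-Z. Song, Z.-D. Huang, A class of inexact block factorization
preconditioners for indefinite matrices with a three-by-three block structure,
arXiv:2211.09346, 2022.
\bibitem{Stein} E.M. Stein, Singular Integrals and Differentiability Properties of
Functions, Princeton University Press, Princeton, 1970.
\bibitem{Stewart} G.W. Stewart, Backward error bounds for approximate Krylov
subspaces, Linear Algebra Appl. 340 (2002) 81--86.
\end{thebibliography}
\end{document}
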